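# General Proximal Gradient Steps Beyond the Dimension: Optimal Rates in Every Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

We study composite convex minimization on $\mathbb R^p$ when smoothness and the proximity operator are defined by an arbitrary norm. Given a $\sigma$-strongly convex prox-function $d$, the accelerated method of El Halabi, Hsieh, Vu, Nguyen and Cevher has error $O(Ld(x^\star)/(\sigma k^2))$ after $k$ steps. We multiply this bound by $e^{-k/(200p)}$, for every norm and every prox-function, using the same proximal step together with values of the objective. This follows from a sharper result that needs no prox-function. If a compact convex set $K$ contains a minimizer and $k\ge 84p$, then $k$ steps give error $O(L\theta_k(K)^2/k)$, where $\theta_k(K)$ is an entropy number of $K$. We prove a matching lower bound against deterministic methods, for every norm and every $K$.

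## 1 Introduction

Many estimation problems take the composite form

$$F^\star=\min_{x\in\mathbb R^p}\{F(x):=f(x)+g(x)\},\tag{1}$$

where $f$ is convex with an $L$-Lipschitz gradient in some norm $\|\cdot\|$, and $g$ is a convex regularizer. El Halabi et al. [5] access $g$ through the proximity operator of that same norm,

$$\operatorname{prox}_g(y,z,L)=\arg\min_{x}\ \langle z,x\rangle+\frac L2\|x-y\|^2+g(x),\tag{2}$$

which can be tractable when the Euclidean operator is costly. Their main theorem [5, Theorem 2] concerns an accelerated generalized proximal gradient method, accGPM. When its parameter $\beta_0$ tends to infinity, the guarantee after $k$ steps becomes

$$F(x_k)-F^\star\le \frac{4L\,d(x^\star)}{\sigma k^2},\tag{3}$$

where $d$ is a prox-function that is $\sigma$-strongly convex in $\|\cdot\|$.

Bound (3) does not exploit the dimension. The center-of-gravity method does: it reaches error $\varepsilon$ on a ball of radius $R$ in $O(p\ln(LR^2/\varepsilon))$ steps [13]. That estimate, however, is the same for all norms. Obozov and Gasnikov [15] recently found the exact transition between the two regimes for the Euclidean norm, a Euclidean ball and $g=0$. The complexity there is of order $1+p\ln(1+\sqrt{LR^2/\varepsilon}/p)$. Their analysis uses determinants, and applying it to another norm loses the distortion between that norm and a Euclidean one.

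We determine the optimal rate for all norms and all convex sets, as soon as the number of steps exceeds a fixed multiple of $p$. Our contributions are the following.

- We give a center-of-gravity variant of the method, cgGPM. If $K$ contains a minimizer and $k\ge84p$, its error is at most $40L\theta^2/k$ for any $\theta>\theta_k(K)$ (Theorem 2).
- We deduce that the factor $4$ in (3) can be replaced by $\min\{4,Ce^{-k/(200p)}\}$, with $C$ absolute. This needs no further assumption on (1) and no knowledge of $d(x^\star)$ (Theorem 3).
- We show that, for every norm and every $K$, each deterministic method with $ck$ queries has worst-case error at least $cL\theta_k(K)^2/k$, with $c>0$ absolute (Theorem 4).
- We exhibit a norm for which Theorem 2 is better in order than (3), and even than Theorem 3, whichever prox-function is chosen (Sect. 6.3).

These are results on oracle complexity. Unlike accGPM, our method evaluates $F$ and computes centroids. The constants are far from practical, and we gain nothing over (3) for $k\le p$, where (3) has the optimal order in the Euclidean case.

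### 1.1 Preliminaries and notation

We assume that $f$ is convex with $\|\nabla f(x)-\nabla f(y)\|_*\le L\|x-y\|$, that $g$ is proper, lower semicontinuous and convex, and that (1) has a minimizer $x^\star$.

One *step* at $y$, written $(x^+,v)=\operatorname{Step}(y)$, computes

$$x^+\in\operatorname{prox}_g(y,\nabla f(y),L),\qquad v\in-\partial\big(\tfrac L2\|\cdot\|^2\big)(x^+-y)\cap\big(\nabla f(y)+\partial g(x^+)\big),$$

and the value $F(x^+)$. The intersection is nonempty by optimality of $x^+$. The vector $v$ is the term $\mathbf p^k$ of [5]. Our results hold for every selection of $x^+$ and $v$.

A *prox-function* is a proper, lower semicontinuous, $\sigma$-strongly convex function $d$ with minimum value $0$. After a translation, $d(0)=0$. Its conjugate $d^*$ is nonnegative, satisfies $d^*(0)=0$ and $\nabla d^*(0)=0$, and has a $(1/\sigma)$-Lipschitz gradient from $\|\cdot\|_*$ to $\|\cdot\|$ [19].

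Throughout, $K\subset\mathbb R^p$ is nonempty, compact and convex, and its volume is taken in its affine hull. Cubes are closed and axis-parallel. The projection onto the coordinates in $S$ is $P_S$. We use two classical facts.

- **Grünbaum's inequality** [10]. A log-concave probability distribution gives mass at least $1/e$ to every closed halfspace containing its mean.
- **The Rogers–Shephard inequality** [16]. If $K$ has dimension $m$, then $\operatorname{vol}(K-K)\le\binom{2m}{m}\operatorname{vol}K\le4^m\operatorname{vol}K$.

All proofs are in the Appendix.

## 2 Acceleration with a prox-function: Warm-up

Our upper bounds use the step only through the following inequality.

**Lemma 1.** *Let $\alpha\in(0,1]$ and $(x^+,v)=\operatorname{Step}((1-\alpha)x+\alpha z)$. Then*

$$\alpha\langle v,z-x^\star\rangle\ge F(x^+)-(1-\alpha)F(x)-\alpha F^\star+\frac{\|v\|_*^2}{2L},\tag{4}$$

*where the term in $F(x)$ is omitted if $\alpha=1$.*

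Let $\psi$ be convex with $\psi(0)=0$ and a $(1/\sigma)$-Lipschitz gradient from $\|\cdot\|_*$ to $\|\cdot\|$. Starting from $s_0=0$, iterate

$$(x_t,v_t)=\operatorname{Step}\Big(\tfrac{t-1}{t+1}x_{t-1}+\tfrac2{t+1}\nabla\psi(s_{t-1})\Big),\qquad s_t=s_{t-1}-\frac{\sigma t}{2L}v_t.\tag{5}$$

**Theorem 1.** *For every $k\ge1$, the iterates of (5) satisfy*

$$\frac{\sigma k(k+1)}{4L}\big(F(x_k)-F^\star\big)\le\langle s_k,x^\star\rangle-\psi(s_k).$$

*In particular, $\psi=d^*$ gives (3).*

Neither statement is new. Both restate the analysis of [5], which extends that of Nesterov [14]. We keep the right-hand side explicit because we will use it to estimate $d(x^\star)$.

## 3 Entropy numbers of a convex set

A run of $k$ steps produces $k$ linear functionals. We measure the size of $K$ as seen through the worst such family. Let $\mathcal G_k$ be the set of linear maps $G:\mathbb R^p\to\mathbb R^k$ whose rows have dual norm at most $1$. Let $N(Y,\theta)$ be the least number of cubes of side $\theta$ that cover $Y\subset\mathbb R^k$.

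**Definition 1.** *The $k$-th entropy number of $K$ is*

$$\theta_k(K)=\inf\{\theta>0:\ N(GK,\theta)\le e^{k/40}\ \text{ for all }G\in\mathcal G_k\}.$$

This is an inverse of the uniform $\ell_\infty$ covering number of learning theory. Section 3.1 bounds it through a prox-function. Section 3.2 describes the sets for which it is large.

### 3.1 Sublevel sets of prox-functions

**Proposition 1.** *Let $K=\{d\le D\}$ with $D>0$. Put $T=k/p$ and $\rho=\sqrt{2D/(\sigma p)}$. For all $G\in\mathcal G_k$ and $\eta\in(0,1]$,*

$$N(GK,2\eta\rho)\le\big(3e(2T+1)/\eta\big)^p.\tag{6}$$

*Consequently, if $T\ge350$, then $\theta_k(K)<50\,Te^{-T/40}\sqrt{D/(\sigma p)}$.*

The proof combines Zhang's conversion of mistake bounds into covering bounds [20] with a volume estimate.

### 3.2 Cubes in sets of large entropy

Fix the scales $H_r=\exp(400\cdot1.1^r)$ for integers $r\ge0$. They satisfy

$$H_{r+1}=H_r^{1.1},\qquad\sum_{r\ge0}H_r^{-0.1}\le\sum_{r\ge0}e^{-40-4r}<\frac1{160}.\tag{7}$$

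**Proposition 2.** *Let $Y\subset\mathbb R^k$ be nonempty, compact and convex. Let $m_r$ be the largest size of a set $S$ of coordinates such that, for some cube $Q$ of side $H_{r+2}$, the set $P_S(Y\cap Q)$ contains a cube of $\mathbb R^S$ of side $H_r$. Put $m_r=0$ if no nonempty $S$ qualifies. Then*

$$\ln N(Y,H_1)\le\frac k{80}+\sum_{r\ge0}m_r\ln H_r.$$

The link between entropy and cubes in coordinate projections was developed by Rudelson and Vershynin [17]. Our counting step is the lemma of Natarajan [12] and Haussler and Long [7], proved in the manner of Pajor's proof of Sauer's lemma. The localized form above lets us use cubes from many scales in one hard instance.

## 4 Center-of-gravity generalized proximal gradient method

Algorithm 1 replaces the estimate sequence of accGPM by a concave piecewise-affine function $W_t$, which bounds the current error from above at all points near $x^\star$. The next direction is the centroid of a distribution that favors large values of $W_t$.

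Acceleration has been combined with cuts in [8], and in [9, 11] for $\ell_q$-balls up to logarithmic factors. The closest scheme is the Euclidean method of Obozov and Gasnikov [15]. The reciprocal penalty on the objective level, the form of the weight $\alpha$, and the alternative between a descent and a cut with a fixed margin all appear there. We combine these devices with a log-concave measure in place of their volumetric barrier. Covering numbers then take the place of determinants, and no Euclidean structure is needed.

**Algorithm 1** cgGPM

1. **Input:** $K$, $L$, $\theta>0$, $k$. Put $\Lambda=2L\theta^2$. Let $\varphi(w)=e^{-\Lambda/w}$ for $w>0$, and $\varphi(w)=0$ otherwise.
2. Pick $z_1\in K$. Let $\pi$ be the uniform probability measure on $z_1+2(K-K)$.
3. Compute $(x_1,v_1)=\operatorname{Step}(z_1)$, and set $W_1(u)=\Lambda+\langle v_1,z_1-u\rangle$.
4. **For** $t=1,\dots,k-1$:
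   - Put $Z_t=\int\varphi(W_t)\,d\pi$. If $Z_t=0$, return $x_t$. Otherwise put $d\nu=\varphi(W_t)\,d\pi/Z_t$.
   - Let $z$ be the mean of $\nu$. Choose $q>0$ with $\nu(W_t<q)\le\frac16\le\nu(W_t\le q)$.
   - Put $q'=\dfrac{q\Lambda}{q+\Lambda}$, $\ \delta=q-q'$, $\ \alpha=\dfrac{2q}{2q+\Lambda}$.
   - Compute $(x^+,v_{t+1})=\operatorname{Step}((1-\alpha)x_t+\alpha z)$. Let $x_{t+1}$ be the better of $x_t$ and $x^+$.
   - *Descent:* if $F(x^+)\le F(x_t)-\delta$, set $W_{t+1}=W_t-\delta$.
   - *Cut:* otherwise, set $W_{t+1}(u)=\min\{W_t(u),\ q'+\langle v_{t+1},z-u\rangle\}$.
5. **Return** $x_k$.

**Computation of $z$ and $q$:** Neither requires access to $f$ or $g$. We treat both as exact. Since $\nu$ is log-concave, they could be estimated by sampling as in [2, 10], but we do not analyze that cost.

**Theorem 2.** *Suppose that $K$ contains a minimizer of (1), that $k\ge84p$, and that $\theta>\theta_k(K)$. After at most $k$ steps, cgGPM returns a point $\hat x$ with*

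$$F(\hat x)-F^\star\le\frac{40L\theta^2}{k}.$$

*Sketch of Proof.* Every step reduces $Z_t$ by a constant factor. On the other hand, $W_t\ge F(x_t)-F^\star$ on a polyhedron cut out by $k$ halfspaces at distance $\theta$ from $x^\star$. By Definition 1, this polyhedron has mass at least $e^{-k/20}$. Comparing the two estimates of $Z_k$ bounds the error.

Bound (3) does not presuppose a set $K$. The next result does not either, because a preliminary run of (5) either solves the problem or finds a suitable sublevel set of $d$. Reading a distance estimate off a convergence bound is an idea familiar from parameter-free methods such as [4].

**Theorem 3.** *There is an absolute constant $C$ with the following property. For every norm, every prox-function $d$ and every $k\ge1$, a deterministic method that is given $L$, $d$ and $\sigma$ and makes at most $k$ steps returns a point $\hat x$ with*

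$$F(\hat x)-F^\star\le\min\big\{4,\ Ce^{-k/(200p)}\big\}\,\frac{L\,d(x^\star)}{\sigma k^2}.$$

Thus the $O(1+\sqrt{Ld(x^\star)/(\sigma\varepsilon)})$ steps required by (3) are reduced to

$$O\Big(1+p\ln\Big(1+\frac1p\sqrt{\frac{L\,d(x^\star)}{\sigma\varepsilon}}\Big)\Big).$$

**Remark 1.** For $\mu$-strongly convex $g$, the second part of [5, Theorem 2] gives a contraction factor no smaller than $1-\sqrt{\mu/L}$. It requires a further subproblem involving both $d$ and $g$. Theorem 3 has a faster linear rate when $L/\mu>(201p)^2$, without that subproblem and without using strong convexity. We claim no better linear rate for smaller $L/\mu$.

## 5 Optimality in every norm

Theorem 2 is optimal for each individual norm and set, up to absolute constants in the error and in the number of steps. This holds already for $g=0$.

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Fix a norm, a set $K$, $L>0$ and $k\ge1$. Consider a deterministic method that evaluates $f$ and $\nabla f$ at no more than $ck$ points of $\mathbb R^p$ and outputs $\hat x\in\mathbb R^p$. There is a convex $f$, with $L$-Lipschitz gradient and a global minimizer in $K$, for which*

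$$f(\hat x)-\min f\ge c\,\frac{L\,\theta_k(K)^2}{k}.$$

For Lipschitz objectives in general geometries, the fat-shattering dimension gives lower bounds [18] and its sequential version gives upper bounds [3]. For smooth objectives, Guzmán and Nemirovski [6] use a single shattered set and a smoothing kernel, which costs a logarithm in $\ell_1$ and $\ell_\infty$. We know of no earlier pair of bounds that match, up to absolute constants, for all norms and all convex sets.

Our resisting oracle follows [6, 13]. Nested cubes protected by guard functions appear in [15], and two-variable smooth maxima are used for lower bounds in [1]. We add two ingredients. First, convexity allows the cubes of Proposition 2 to be superposed, although they lie in different coordinate projections. Second, a smooth maximum with an exponential profile can be nested $n$ times while its curvature grows by only a constant factor (Lemma 2).

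## 6 Illustration

### 6.1 Euclidean norm

Let $K$ be the Euclidean unit ball and $j=\min\{k,p\}$. The projection of $K$ onto $j$ coordinates contains a cube of side $2/\sqrt j$. Comparing volumes gives $\theta_k(K)\ge2j^{-1/2}e^{-k/(40j)}$.

Theorem 4 then gives error $\Omega(Lk^{-2}e^{-k/(20p)})$ after $ck$ queries, in agreement with [15]. Hence, among bounds that depend only on $L$, $d(x^\star)/\sigma$, $k$ and $p$, Theorem 3 can be improved only in its constants.

### 6.2 The $\ell_1$-norm

This is the geometry used for the Lasso in [5]. If $\|x^\star\|_1\le R$, then $d=\frac12\|\cdot\|_{1+1/\ln p}^2$ has $d(x^\star)/\sigma=O(R^2\ln p)$.

Take $\varepsilon=LR^2/(p^2\ln p)$. Bound (3) and the center-of-gravity bound both ask for order $p\ln p$ steps. So does [15], since the Euclidean smoothness constant can be $pL$. Theorem 3 needs $O(p\ln\ln p)$ steps.

### 6.3 A norm for which every prox-function is suboptimal

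Let $p\ge3$ and $m=\lfloor p/\ln p\rfloor$. Write $x=(x',x'')$ with $x'\in\mathbb R^m$, and let $K$ be the unit ball of $\|x\|=\max\{\|x'\|_\infty,\|x''\|_2\}$.

Every prox-function satisfies $\max_\pm d(x\pm e_i)\ge d(x)+\sigma/2$. Applying this for $i=1,\dots,m$ in turn gives $\sup_Kd\ge\sigma m/2$. To guarantee error $2L/p^2$, bound (3) therefore needs $\Omega(p\sqrt m)$ steps. Theorem 3, the center-of-gravity bound, and the bound of [15] in any inner product all need $\Omega(p\ln p)$ steps.

Now let $k=400p$. The cube $[-1,1]^m$ is covered by $\lceil\sqrt p\rceil^m\le e^p$ cubes of side $2/\sqrt p$. For the second block, apply (6) with $d=\frac12\|\cdot\|_2^2$, $\sigma=1$, $D=\frac12$ and $\eta=1$. Adding the two covers gives

$$N(GK,4/\sqrt p)\le(2403e^2)^p\le e^{10p}=e^{k/40}\qquad(G\in\mathcal G_k).$$

Theorem 2 with $\theta^2=20/p$ thus reaches error $2L/p^2$ in $400p$ steps.

## 7 Appendix

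### 7.1 Proof of Lemma 1

Put $y=(1-\alpha)x+\alpha z$. For every $u$, convexity and smoothness of $f$, and the inclusion $v-\nabla f(y)\in\partial g(x^+)$, give

$$f(u)\ge f(x^+)+\langle\nabla f(y),u-x^+\rangle-\tfrac L2\|x^+-y\|^2,\qquad g(u)\ge g(x^+)+\langle v-\nabla f(y),u-x^+\rangle.$$

Since $-v$ is a subgradient of $\frac L2\|\cdot\|^2$ at $x^+-y$, we have $\langle v,y-x^+\rangle=L\|x^+-y\|^2=\|v\|_*^2/L$. Adding the two inequalities therefore yields

$$F(u)\ge F(x^+)+\langle v,u-y\rangle+\frac{\|v\|_*^2}{2L}.$$

Take $u=x$ with weight $1-\alpha$ and $u=x^\star$ with weight $\alpha$. The sum is (4). □

### 7.2 Proof of Theorem 1

Put $a_t=\sigma t/(2L)$, $A_t=\sigma t(t+1)/(4L)$, $z_t=\nabla\psi(s_{t-1})$ and $\Delta_t=F(x_t)-F^\star$. Then $A_t=A_{t-1}+a_t$, $a_t/A_t=2/(t+1)$ and $a_t^2/\sigma\le A_t/L$. Lemma 1 and the smoothness of $\psi$ give

$$A_t\Delta_t\le A_{t-1}\Delta_{t-1}+a_t\langle v_t,z_t-x^\star\rangle-\frac{A_t}{2L}\|v_t\|_*^2,$$

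$$\psi(s_t)\le\psi(s_{t-1})-a_t\langle v_t,z_t\rangle+\frac{a_t^2}{2\sigma}\|v_t\|_*^2,$$

with $A_0\Delta_0$ read as $0$. Hence $A_t\Delta_t+\psi(s_t)-\langle s_t,x^\star\rangle$ is nonincreasing in $t$, and it vanishes at $t=0$. For $\psi=d^*$, the Fenchel–Young inequality gives $\langle s_k,x^\star\rangle-\psi(s_k)\le d(x^\star)$. □

### 7.3 Proof of Proposition 1

Fix $u\in K$ and start from $s=0$. While $\|G(u-\nabla d^*(s))\|_\infty>\rho$, choose a signed row $a$ of $G$ with $\langle a,u-\nabla d^*(s)\rangle>\rho$, and replace $s$ by $s+\sigma\rho a$.

The quantity $d(u)+d^*(s)-\langle s,u\rangle$ is nonnegative and starts at $d(u)\le D$. By smoothness of $d^*$, each update lowers it by more than $\sigma\rho^2-\sigma\rho^2/2=D/p$. So there are at most $p$ updates. The final $s$ is determined by a multiset of at most $p$ signed rows. As $u$ varies, it takes at most $\binom{2k+p}{p}\le(e(2T+1))^p$ values.

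Thus $GK$ is covered by that many balls of radius $\rho$ in the normed space $(G\mathbb R^p,\|\cdot\|_\infty)$, which has dimension at most $p$. By the usual volume argument, each ball is covered by at most $(1+2/\eta)^p\le(3/\eta)^p$ balls of radius $\eta\rho$. This proves (6).

For $T\ge350$, the number $\eta=3e(2T+1)e^{-T/40}$ is at most $1$. With this choice, the right-hand side of (6) equals $e^{k/40}$, and $2\eta\rho<50Te^{-T/40}\sqrt{D/(\sigma p)}$. □

### 7.4 Proof of Proposition 2

**Counting boxes.** A *box* of a finite nonempty set $A\subset\mathbb R^S$ consists of a subset $S'\subseteq S$ and numbers $a_i<b_i$, for $i\in S'$, such that $\prod_{i\in S'}\{a_i,b_i\}\subseteq P_{S'}A$. The empty subset counts as one box.

We claim that $A$ has at least $|A|$ boxes. This is clear if $|A|=1$. Otherwise, partition $A$ by the value of a coordinate $i$ that is not constant on $A$. Consider a box shared by exactly $j\ge1$ of the parts. It does not involve $i$, and it is a box of $A$. Each pair of those $j$ parts also extends it to a box of $A$ involving $i$. This gives $1+\binom j2\ge j$ boxes of $A$, and different original boxes give disjoint collections. The claim follows by induction on $|A|$.

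**Volumes of projections.** Fix $r$, and let $E=Y\cap Q$ be nonempty, where $Q$ is a cube of side $H_{r+2}$. Let $A$ be the intersection of $P_SE$ with a translate of $H_r\mathbb Z^S$.

Each coordinate takes at most $H_r^{0.21}+1$ values on $A$, so it offers at most $H_r$ pairs of values. By convexity of $E$, a box of $A$ on $S'$ gives a cube of side $H_r$ in $P_{S'}E$, so $|S'|\le m_r$. The claim now yields $|A|\le2^{|S|}H_r^{m_r}$. Averaging over translates of the lattice gives

$$\operatorname{vol}_{|S|}(P_SE)\le(2H_r)^{|S|}H_r^{m_r},\tag{8}$$

with the convention $\operatorname{vol}_0=1$.

**Covering.** Adding a segment of length $a$ to a compact convex set increases its volume by $a$ times the volume of its projection along that segment. Applying this to each coordinate gives

$$\operatorname{vol}_k(E+[0,a]^k)=\sum_Sa^{k-|S|}\operatorname{vol}_{|S|}(P_SE).$$

Divided by $a^k$, the left-hand side is the mean number of cells that meet $E$ in a randomly translated grid of side $a$. Taking $a=H_{r+1}$ and using (8), we obtain

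$$N(E,H_{r+1})\le H_r^{m_r}(1+2H_r^{-0.1})^k.$$

Therefore

$$\ln N(Y,H_{r+1})\le\ln N(Y,H_{r+2})+m_r\ln H_r+2kH_r^{-0.1}.$$

For large $r$ we have $N(Y,H_{r+2})=1$ and $m_r=0$. Summing over $r\ge0$ and using (7) finishes the proof. □

### 7.5 Proof of Theorem 2

Let $x^\star\in K$ be a minimizer, put $\Delta_t=F(x_t)-F^\star$, and define $Z_k$ by the same formula as the other $Z_t$. The parameters of an iteration satisfy

$$\varphi(q')=\frac{\varphi(q)}e,\qquad\frac{1-\alpha}{\alpha}\,\delta=\frac{q'}2,\qquad L\alpha\theta^2=\frac{q\Lambda}{2q+\Lambda}\le q'.\tag{9}$$

**The mass decreases.** The measure $\pi$ is symmetric about $z_1$, so $W_1\le\Lambda$ with probability at least $1/2$. As $\varphi\le1$, we get $Z_1\le(1+1/e)/2\le e^{-1/10}$.

Each $W_t$ is concave, and $\ln\varphi$ is concave and nondecreasing. Hence $\nu$ is log-concave. Since $\nu(W_t\le0)=0$, the quantile $q$ is indeed positive. Moreover $W_{t+1}\le W_t$ everywhere. We show that $\varphi(W_{t+1})\le\varphi(W_t)/e$ on a set of $\nu$-measure at least $1/6$.

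- In a descent, take the set $\{0<W_t\le q\}$. By log-concavity, $\varphi(w-\delta)/\varphi(w)$ is nondecreasing in $w>0$, and it equals $1/e$ at $w=q$.
- In a cut, take the set $\{u: W_t(u)\ge q,\ \langle v_{t+1},z-u\rangle\le0\}$. By Grünbaum's inequality, its measure is at least $1/e-1/6>1/6$. On it, $\varphi(W_{t+1})\le\varphi(q')\le\varphi(W_t)/e$.

It follows that $Z_{t+1}\le\big(1-\frac16(1-\frac1e)\big)Z_t\le e^{-1/10}Z_t$. Hence

$$Z_t\le e^{-t/10}.\tag{10}$$

**The function $W_t$ bounds the error near $x^\star$.** Let $P$ be the set of $u$ such that $\langle v_t,u-x^\star\rangle\le\theta\|v_t\|_*$ for every $v_t$ produced in the run. We prove by induction that

$$W_t(u)\ge\Delta_t\qquad(u\in P).\tag{11}$$

For $t=1$, Lemma 1 with $\alpha=1$ gives

$$W_1(u)\ge\Lambda+\Delta_1+\frac{\|v_1\|_*^2}{2L}-\theta\|v_1\|_*\ge\Delta_1+\Lambda-\frac{L\theta^2}2\ge\Delta_1.$$

A descent preserves (11), because then $\Delta_{t+1}\le\Delta_t-\delta$.

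In a cut, we have $F(x^+)\ge F(x_{t+1})$ and $F(x_t)\le F(x_{t+1})+\delta$. Write $v=v_{t+1}$. Then (4) and (9) give

$$\langle v,z-x^\star\rangle\ge\Delta_{t+1}-\frac{q'}2+\frac{\|v\|_*^2}{2L\alpha}.$$

For $u\in P$, it follows that

$$q'+\langle v,z-u\rangle\ge\Delta_{t+1}+\frac{q'}2+\frac{\|v\|_*^2}{2L\alpha}-\theta\|v\|_*\ge\Delta_{t+1}+\frac{q'-L\alpha\theta^2}2\ge\Delta_{t+1}.$$

Also $W_t(u)\ge\Delta_t\ge\Delta_{t+1}$. This proves (11).

**The set $P$ has large mass.** Let $G\in\mathcal G_k$ have the rows $v_t/\|v_t\|_*$ for the nonzero $v_t$, completed by zero rows. Since $\theta>\theta_k(K)$, there is a cube $Q$ of side $\theta$ such that $E=K\cap G^{-1}Q$ has volume at least $e^{-k/40}\operatorname{vol}K$, in the affine hull of $K$.

Fix $u_0\in E$. The translate $x^\star+E-u_0$ lies in $P$. It also lies in $z_1+(K-K)+(K-K)$, the support of $\pi$. By the Rogers–Shephard inequality, that support has volume at most $8^p\operatorname{vol}K$. Since $40\ln8<84$,

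$$\pi(P)\ge8^{-p}e^{-k/40}\ge e^{-k/20}.$$

**Conclusion.** By (11), $Z_t\ge e^{-k/20}\varphi(\Delta_t)$. If the algorithm stops with $Z_t=0$, then $\Delta_t=0$. Otherwise (10) gives $\varphi(\Delta_k)\le e^{-k/20}$, that is, $\Delta_k\le20\Lambda/k=40L\theta^2/k$. □

### 7.6 Proof of Theorem 3

We may assume $d(x^\star)<\infty$. We take $C\ge4e^{3.5}$, so that the minimum in the statement equals $4$ for $k<700p$. Whenever it equals $4$, use Theorem 1. It remains to attain the exponential bound for $k\ge700p$. Put

$$n=\lfloor k/2\rfloor,\qquad T=n/p\ge350,\qquad m=\lfloor T/40\rfloor,\qquad\lambda=2(2/3)^m.$$

Since $\ln(3/2)>0.4$, we have $\lambda\le3e^{-T/100}$.

**The method.** Define

$$\Psi(s)=\sum_{j\ge0}3^jd^*(2^{-j}s).$$

The $j$-th term vanishes at $0$ together with its gradient, and that gradient is $(3/4)^j/\sigma$-Lipschitz. So $\Psi$ is finite and convex, with a $(4/\sigma)$-Lipschitz gradient. The identity $\Psi(s)=d^*(s)+3\Psi(s/2)$ gives $\Psi\ge d^*$ and $\Psi(s/2)\le\Psi(s)/3$.

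First run $n$ steps of (5), with $\psi(s)=\lambda^2\Psi(s/\lambda)$ and with $\sigma/4$ in place of $\sigma$. Call the result $x_n$, and put $\bar s=s_n/\lambda$ and $D=\Psi(\bar s)$. If $D>0$, next run $n$ steps of cgGPM with

$$K=\{d\le D\},\qquad\theta=50Te^{-T/40}\sqrt{D/(\sigma p)}.$$

Return the better of the outputs.

**Analysis.** Theorem 1 gives

$$0\le\frac{\sigma n^2}{16L}\big(F(x_n)-F^\star\big)\le\lambda\langle\bar s,x^\star\rangle-\lambda^2D.\tag{12}$$

For each integer $j\ge0$, the Fenchel–Young inequality gives

$$\langle\bar s,x^\star\rangle\le2^j\big(d(x^\star)+d^*(2^{-j}\bar s)\big)\le2^jd(x^\star)+(2/3)^jD.\tag{13}$$

Suppose first that $D\le d(x^\star)$. Then (12), and (13) with $j=0$, yield

$$F(x_n)-F^\star\le32\lambda\frac{Ld(x^\star)}{\sigma n^2}\le96e^{-T/100}\frac{Ld(x^\star)}{\sigma n^2}.$$

Suppose now that $D>d(x^\star)$, so that $x^\star\in K$. By (12), and (13) with $j=m$, we have $\lambda D\le2^md(x^\star)+\lambda D/2$. Hence $D\le3^md(x^\star)\le e^{0.03T}d(x^\star)$. By Proposition 1 and Theorem 2, the second run has error at most

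$$\frac{40L\theta^2}n=10^5T^3e^{-T/20}\frac{LD}{\sigma n^2}\le10^5T^3e^{-T/50}\frac{Ld(x^\star)}{\sigma n^2}.$$

In both cases the error is at most an absolute constant times $e^{-T/100}Ld(x^\star)/(\sigma n^2)$. Since $n\ge k/3$ and $T\ge k/(2p)-1$, the theorem follows. □

### 7.7 Proof of Theorem 4

We first show how to smooth a suitable sequence of $n$ affine functions. There is a smooth convex function $\chi:\mathbb R\to[0,\infty)$ with

$$0\le\chi'\le1,\qquad\chi''\le\chi'+\tfrac1n,\qquad\chi(u)=0\ \text{ for }u\le-n,\qquad\chi(u)=u\ \text{ near }[1,\infty).$$

To construct it, put $u_1=1-\frac1n\ln(n+1)\in(0,1)$ and $u_0=u_1-\ln(n+1)>-n$. Take the function equal to $0$ for $u\le u_0$, to $(e^{u-u_0}-1-(u-u_0))/n$ on $[u_0,u_1]$, and to $u$ for $u\ge u_1$. It is $C^1$ and has the listed properties, the second one away from $u_0$ and $u_1$. Convolve it with an even smooth probability density of sufficiently small support.

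Given affine functions $\ell_t$ and numbers $h_t>0$, define $\Phi_{n+1}=0$ and

$$\Phi_t=\Phi_{t+1}+h_t^2\,\chi\Big(\frac{(2n-t)\ell_t-\Phi_{t+1}}{h_t^2}\Big),\qquad t=n,\dots,1.\tag{14}$$

**Lemma 2.** *Let $h_1\ge\dots\ge h_n\ge1$. Suppose that the points $z_1,\dots,z_n,x^\star$ satisfy, for all $t$ and all $s>t$,*

$$\|\nabla\ell_t\|_*\le h_t,\qquad\ell_t(x^\star)\le-h_t^2,\qquad\ell_t(z_t)\ge h_t^2,\qquad\ell_s(z_t)\le\ell_t(z_t).\tag{15}$$

*Then $\Phi_1$ is convex with a $32n^2$-Lipschitz gradient, $\min\Phi_1=\Phi_1(x^\star)=0$, and $\Phi_1(z_n)\ge n$. Moreover, $\Phi_t=(2n-t)\ell_t$ in a neighborhood of $z_t$.*

*Proof.* Evaluate $\chi'$ and $\chi''$ at the argument in (14). The gradient $\nabla\Phi_t$ is a convex combination of $(2n-t)\nabla\ell_t$ and $\nabla\Phi_{t+1}$. By backward induction, $\|\nabla\Phi_t\|_*\le2nh_t$. For $\|\xi\|\le1$,

$$\nabla^2\Phi_t[\xi,\xi]=(1-\chi')\nabla^2\Phi_{t+1}[\xi,\xi]+\frac{\chi''}{h_t^2}\big\langle(2n-t)\nabla\ell_t-\nabla\Phi_{t+1},\xi\big\rangle^2.$$

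The last term lies between $0$ and $16n^2(\chi'+1/n)$. Another backward induction gives

$$0\le\nabla^2\Phi_t[\xi,\xi]\le16n^2+16n(n+1-t).$$

So $\Phi_1$ is convex. The Cauchy–Schwarz inequality for its Hessian gives $|\nabla^2\Phi_1[\xi,\xi']|\le32n^2\|\xi\|\|\xi'\|$, which is the Lipschitz bound.

We have $\Phi_1\ge\dots\ge\Phi_{n+1}=0$. Since $(2n-t)\ell_t(x^\star)\le-nh_t^2$, backward induction gives $\Phi_t(x^\star)=0$ for all $t$.

Finally, fix $t$ and put $a=\ell_t(z_t)\ge h_t^2$. Since $\chi(u)\le\max\{u,1\}$,

$$\Phi_s\le\max\{(2n-s)\ell_s,\ \Phi_{s+1}+h_s^2\}.$$

With (15), backward induction gives $\Phi_s(z_t)\le(2n-s)a$ for $t<s\le n+1$. Hence $(2n-t)\ell_t(z_t)-\Phi_{t+1}(z_t)\ge a\ge h_t^2$. The argument of $\chi$ in (14) is thus at least $1$ at $z_t$, so $\Phi_t=(2n-t)\ell_t$ near $z_t$. In particular, $\Phi_1(z_n)\ge\Phi_n(z_n)=n\ell_n(z_n)\ge n$. □

We now construct sequences that satisfy (15). The case $\theta_k(K)=0$ is trivial. Replacing $K$ by $\lambda K$ and $f$ by $\lambda^2f(\cdot/\lambda)$ preserves the statement, so we may assume $\theta_k(K)=2H_1$.

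**Stages.** Some $G\in\mathcal G_k$ has $N(GK,H_1)>e^{k/40}$. Proposition 2, applied to $Y=GK$, gives $\sum_rm_r\ln H_r>k/80$. So there is a finite set $\mathcal R$ of indices, all congruent modulo $25$ and all with $m_r\ge1$, such that

$$\sum_{r\in\mathcal R}m_r\ln H_r>k/2000.$$

Since $1.1^{25}>10$,

$$H_{r'}\le H_r^{0.1}\qquad(r'<r\text{ in }\mathcal R).\tag{16}$$

For $r\in\mathcal R$, the definition of $m_r$ provides a set $S_r$ of $m_r$ coordinates, a set $K_r\subseteq K$ and a vector $o_r\in\mathbb R^{S_r}$ such that

$$GK_r\text{ lies in a cube of side }H_r^{1.21},\qquad P_{S_r}GK_r\supseteq o_r+[-H_r/2,H_r/2]^{S_r}.$$

Let $\mathcal H_r$ be the set of integer powers of $10^4$ in $[H_r^{0.8},H_r^{0.85}]$. These sets are disjoint by (16), and

$$|\mathcal H_r|\ge\frac{\ln H_r}{185}-1\ge\frac{\ln H_r}{400}.$$

We call their elements *stages*. A stage $h\in\mathcal H_r$ carries a sign vector $\epsilon_h\in\{\pm1\}^{S_r}$. The total number of signs exceeds $k/800000$, so it is at least

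$$n:=\lfloor k/800000\rfloor+1\le k.$$

**A point of $K$ for each choice of signs.** Put $w_r=H_r^{-0.1}$. Choose $x_r(\epsilon)\in K_r$, depending only on the signs of the stages in $\mathcal H_r$, such that

$$P_{S_r}Gx_r(\epsilon)=o_r-\frac3{w_r}\sum_{h\in\mathcal H_r}h\,\epsilon_h.$$

This is possible because the displacement from $o_r$ has sup-norm at most $6H_r^{0.95}\le H_r/2$. Fix $\bar x\in K$. By (7) and convexity,

$$x(\epsilon):=\sum_{r\in\mathcal R}w_rx_r(\epsilon)+\Big(1-\sum_{r\in\mathcal R}w_r\Big)\bar x\ \in K.$$

Fix a stage $h\in\mathcal H_r$. Let $\epsilon^\circ$ agree with $\epsilon$ on all stages larger than $h$, and equal $+1$ on all other stages. Put

$$b^h=Gx(\epsilon^\circ)+3h\mathbf 1_{S_r}.$$

This vector depends only on the signs of the stages larger than $h$. We compare it with $y=Gx(\epsilon)$. Only the indices $r'\le r$ contribute to $y-Gx(\epsilon^\circ)$.

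For $i\notin S_r$, we get $|y_i-b^h_i|\le H_r^{1.21}\le h^{7/4}$.

For $i\in S_r$, the stage $h$ contributes $-3h(\epsilon_{h,i}-1)$. The smaller stages of $\mathcal H_r$ contribute at most $6h/9999$ in absolute value. By (16), the indices $r'<r$ contribute at most $H_r^{0.121}\le h/2$. Hence

$$2h\le-\epsilon_{h,i}(y_i-b_i^h)\le4h\qquad(i\in S_r).\tag{17}$$

Define weights $\omega_i^h=h$ for $i\in S_r$ and $\omega_i^h=h^{1/4}$ otherwise. Let $|\xi|_h=\max_i\omega_i^h|\xi_i|$ on $\mathbb R^k$. Then

$$|y-b^h|_h\le4h^2,\qquad|\cdot|_{h'}\le\tfrac1{10}|\cdot|_h\quad\text{for every stage }h'<h.\tag{18}$$

The first inequality follows from the two estimates just proved. For the second, if $h'\in\mathcal H_r$, use $h'\le10^{-4}h$. Otherwise (16) gives $\omega_i^{h'}\le h'\le H_r^{0.1}\le h^{1/8}\le h^{1/4}/10$.

**The resisting oracle.** Consider a method that makes at most $n-1$ queries. Adding queries if necessary, call them $z_1,\dots,z_{n-1}$, and call the output $z_n$. At the start, no sign is fixed.

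On receiving $z_t$, let $h=h_t$ be the largest stage that has an unfixed sign, say $h\in\mathcal H_r$. Such a stage exists because each round fixes at most one sign. The vector $b^h$ is already determined. The *candidates* are the following affine functions of $x$:

- the *tests* $\pm h\big((Gx)_i-b_i^h\big)+h^2$, for each $i\in S_r$ whose sign $\epsilon_{h,i}$ is unfixed;
- the *guards* $\pm\omega_i^h\big((Gx)_i-b_i^h\big)-5h^2$, for $i=1,\dots,k$.

Let $\ell_t$ be a candidate with the largest value at $z_t$. If it is a test with index $i$, fix $\epsilon_{h,i}$ to be its sign. For $t<n$, run (14) downwards from $\Phi_t:=(2n-t)\ell_t$, and answer with the value and gradient of $L\Phi_1/(32n^2)$ at $z_t$. After round $n$, fix the remaining signs arbitrarily and put $x^\star=x(\epsilon)\in K$.

We verify (15). The numbers $h_t$ are nonincreasing and at least $1$, and $\|\nabla\ell_t\|_*\le h_t$. A selected test is at most $-h_t^2$ at $x^\star$ by (17), and so is a guard by (18). With $h=h_t$, the choice of $\ell_t$ gives

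$$\ell_t(z_t)\ge\max\{h^2,\ |Gz_t-b^h|_h-5h^2\}.\tag{19}$$

Now let $s>t$. If $h_s=h$, then $\ell_s$ was already a candidate in round $t$, so $\ell_s(z_t)\le\ell_t(z_t)$. If $h_s<h$, then (18) and (19) give

$$\ell_s(z_t)\le\ell_s(x^\star)+|Gz_t-Gx^\star|_{h_s}\le\frac{|Gz_t-b^h|_h+4h^2}{10}\le\frac{\ell_t(z_t)+9h^2}{10}\le\ell_t(z_t).$$

**Conclusion.** Let $f=L\Phi_1/(32n^2)$, with $\Phi_1$ given by the full recursion (14). By Lemma 2, $f$ is convex, has an $L$-Lipschitz gradient, and is minimized at $x^\star\in K$. The last assertion of that lemma shows that all the answers given were the true values and gradients of $f$. The method therefore outputs $z_n$ on $f$, and

$$f(z_n)-\min f\ge\frac L{32n}\ge\frac L{32k}=\frac1{128H_1^2}\cdot\frac{L\,\theta_k(K)^2}k.$$

The theorem follows with $c=1/(128H_1^2)$, which is less than $1/800000$. □
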